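# A Short Proof of the Tight Bound for SEPT and ℓ-SEPT in Two-Class Bayesian Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-preemptive scheduling of two job classes on one machine, with expected total completion time as the objective. Processing times are exponential, and the two unknown rates have independent gamma priors. Marbán, Rutten, and Vredeveld showed that the policy Shortest Expected Processing Time (SEPT) is within a factor 2 of an optimal policy, that its learning variant ℓ-SEPT is at least as good, and that the factor is tight for both. We give a short, self-contained proof of all three statements, including the exact worst-case ratio for every pair of class sizes. The proof looks at each pair of jobs at the moment when the first of the two is started. It needs no dynamic program and no induction.

## 1 Introduction

When independent jobs have known means, expected total completion time on one machine is minimized by sorting the jobs by their means [9]. When the means are unknown, each completed job also carries information about the other jobs of its class, and sorting need not be optimal. Marbán, Rutten, and Vredeveld [6] determined how much is lost by sorting anyway, either once at the start or again after every job. This paper gives a simpler proof of their result.

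**Problem definition.** One machine must process, without preemption, the $n_1$ jobs of a class $J_1$ and the $n_2$ jobs of a class $J_2$, all present at time zero. The classes have independent unknown rates $\Theta_1,\Theta_2$, where $\Theta_i$ is gamma distributed with shape $\alpha_i>1$ and rate $\omega_i>0$. Given these rates, the processing times $X_j$ are independent, and $X_j$ is exponential with rate $\Theta_i$ for $j\in J_i$.

A *history* is the ordered list of completed jobs together with their processing times. A *policy* selects the next job as a function of the history. Its cost is $\mathbf E[\sum_j C_j]$, where $C_j$ is the completion time of job $j$ and the expectation is over both rates and processing times. We may disregard idle time, which reveals nothing, and randomization, which only averages over deterministic policies.

**Related work.** Optimal policies for Bayesian models of this kind were studied by Burnetas and Katehakis [1] and by Hamada and Glazebrook [4]. Glazebrook and Owen [3] relate the benefit of adaptivity to the concentration of the priors. The factor 2 appears in [5] for the case of one known rate, and in [6] for the present model. The analysis in [6] is phrased in terms of the dynamic program of [4]. Tightness for SEPT is derived there from an explicit integral and a limit. Two proofs are deferred to a full version: that ℓ-SEPT is no worse than SEPT, and that the bound is tight for ℓ-SEPT. We have seen neither that version nor more than the abstract of [5], so our comparison of proofs is with [6] as published.

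Writing total completion time as a sum of pairwise delays is a classical device; see Motwani, Phillips, and Torng [8]. Merlis et al. [7] apply it to exponential job classes with unknown means, in a non-Bayesian analysis of other policies. From [6] we take the statement of Lemma 2 and its use in Theorem 2. We also take from it the shape of the hard instance, with one concentrated and one diffuse prior, and the comparison policy that tries a single job of the diffuse class. Everything we use from these papers is proved below.

**Our results.** For $n_1+n_2\ge1$, let

$$\rho(n_1,n_2)=\frac{n_1^2+n_2^2+2n_1n_2+n_1+n_2}{n_1^2+n_2^2+n_1+n_2+2\min\{n_1,n_2\}}.$$

Section 3 proves that, in the model above, ℓ-SEPT costs at most as much as SEPT, and that both are within a factor $\rho(n_1,n_2)<2$ of optimal. Section 4 proves that this factor is best possible for both policies and all class sizes. Together, these results give Theorems 1–4 of [6].

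The simplification comes from conditioning the delay of a pair on the history at the start of its first job. Under ℓ-SEPT, this conditional delay is the smaller of two posterior means. The comparison with SEPT then takes one line, and tightness for both policies follows from two tail bounds on a single family of instances.

## 2 Preliminaries and Scheduling Policies

This section recalls the posterior formulas, defines the policies, and expresses their costs through pairs of jobs. If one class is empty, all policies have the same cost and $\rho=1$. By symmetry, we therefore assume $1\le n_1\le n_2$.

### 2.1 Bayesian Updating

Suppose that a history contains $r$ jobs of $J_i$ with total length $s$. Whatever policy produced it, its likelihood depends on the rate $\theta$ of $J_i$ only through the factor $\theta^re^{-\theta s}$. Hence the rates remain independent, and $\Theta_i$ has a gamma posterior with shape $\alpha_i+r$ and rate $\omega_i+s$ (cf. [2, Section 9.4]). Averaging $e^{-\Theta_ix}$ and $1/\Theta_i$ over this posterior gives the standard formulas for an unprocessed job $j\in J_i$:

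$$\mathbf{Pr}[X_j>x\mid\text{history}]=\left(\frac{\omega_i+s}{\omega_i+s+x}\right)^{\alpha_i+r},\tag{1}$$

$$\mathbf E[X_j\mid\text{history}]=\frac{\omega_i+s}{\alpha_i+r-1}.\tag{2}$$

We call (2) the current *estimate* of job $j$. All unprocessed jobs of a class have the same estimate. The initial estimate for $J_i$ is $\mu_i=\omega_i/(\alpha_i-1)$, and we put $\mu=\min\{\mu_1,\mu_2\}$.

### 2.2 Scheduling Policies

SEPT processes the whole class with the smaller $\mu_i$ and then the other class. The policy ℓ-SEPT always starts a remaining job of smallest current estimate. Ties are broken arbitrarily. We write $\Pi^s$, $\Pi^\ell$, and $\Pi^*$ for the total completion times of SEPT, ℓ-SEPT, and an optimal policy.

### 2.3 Bounds on Scheduling Policies

Fix a policy. For two distinct jobs $j$ and $k$, let the *delay* $D_{jk}$ be the processing time of whichever runs first. Then

$$\sum_jC_j=\sum_jX_j+\sum_{\{j,k\}}D_{jk}.\tag{3}$$

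Let $H$ be the history at the moment when the first of $j,k$ is started, and let $p_j,p_k$ be their estimates at that moment. The history alone determines whether this moment has arrived, so conditioning on $H=h$ is just conditioning on having observed $h$. Thus $p_j=\mathbf E[X_j\mid H]$ and $p_k=\mathbf E[X_k\mid H]$, and therefore

$$\mathbf E[p_j]=\mathbf E[X_j],\qquad\mathbf E[p_k]=\mathbf E[X_k].\tag{4}$$

This is an instance of optional stopping. Since $H$ also determines which of the two jobs is started,

$$\mathbf E[D_{jk}\mid H]=\begin{cases}p_j&\text{if $j$ runs first,}\\ p_k&\text{if $k$ runs first.}\end{cases}\tag{5}$$

Call a pair *mixed* if it has one job from each class, and define

$$W=\binom{n_1+1}{2}\mu_1+\binom{n_2+1}{2}\mu_2,\qquad N=\binom{n_1+1}{2}+\binom{n_2+1}{2}.$$

In this notation, $\rho(n_1,n_2)=(N+n_1n_2)/(N+n_1)$.

**Lemma 1.** *The cost of any policy is $W+\sum_{j\in J_1,\,k\in J_2}\mathbf E[D_{jk}]$.*

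*Proof.* If $j,k\in J_i$, then $p_j=p_k$, so $\mathbf E[D_{jk}]=\mu_i$ by (4) and (5). Thus the $n_i$ jobs and the $\binom{n_i}{2}$ pairs within $J_i$ contribute $\binom{n_i+1}{2}\mu_i$ to the expectation of (3). ∎

**Lemma 2.** *$\mathbf E[\Pi^s]=W+n_1n_2\mu$ and $\mathbf E[\Pi^*]\ge W+n_1\mu$.*

*Proof.* We apply Lemma 1. Under SEPT, every mixed pair has expected delay $\mu$. Under any policy, the first job has mean at least $\mu$, and its length is the delay of at least $n_1$ mixed pairs. ∎

## 3 Upper Bound on Performance Guarantees

We first compare the two policies with each other, and then with the optimum.

**Theorem 1.** *On every instance, $\mathbf E[\Pi^\ell]\le\mathbf E[\Pi^s]$.*

*Proof.* When ℓ-SEPT starts the first job of a mixed pair $\{j,k\}$, the other job is still available, so the job started has the smaller estimate. By (5) and (4),

$$\mathbf E[D_{jk}]=\mathbf E[\min\{p_j,p_k\}]\le\min\{\mathbf E[p_j],\mathbf E[p_k]\}=\mu.\tag{6}$$

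Lemmas 1 and 2 now give $\mathbf E[\Pi^\ell]\le W+n_1n_2\mu=\mathbf E[\Pi^s]$. ∎

**Theorem 2.** *On every instance,*

$$\frac{\mathbf E[\Pi^\ell]}{\mathbf E[\Pi^*]}\le\frac{\mathbf E[\Pi^s]}{\mathbf E[\Pi^*]}\le\rho(n_1,n_2)<2.$$

*Proof.* The first inequality is Theorem 1. By Lemma 2 and $W/\mu\ge N$,

$$\frac{\mathbf E[\Pi^s]}{\mathbf E[\Pi^*]}\le1+\frac{n_1n_2-n_1}{W/\mu+n_1}\le1+\frac{n_1n_2-n_1}{N+n_1}=\rho(n_1,n_2).$$

This is less than 2 because $n_1n_2\le(n_1^2+n_2^2)/2<N$. ∎

Since $\rho(n_1,n_2)\le1+2n_1/n_2$, both policies are asymptotically optimal as $n_1/n_2\to0$.

## 4 Tightness of the Performance Guarantees

One family of instances serves for both policies. Fix the class sizes, and for $t>n_1$ let $I_t$ be the instance with

$$\omega_1=t^2,\quad\alpha_1=t^2+t+1,\qquad\omega_2=t^{-2},\quad\alpha_2=1+t^{-2}.$$

Here $\mu_1=t/(t+1)<1=\mu_2$. For large $t$, the estimate for $J_1$ is likely to stay just below 1, so ℓ-SEPT leaves $J_2$ until the end. Yet a job of $J_2$ is very likely to be short, so trying one first pays off. The next two lemmas make these statements precise.

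**Lemma 3.** *On $I_t$, $\ \mathbf E[\Pi^\ell]\ge W+n_1n_2\,\dfrac{t-n_1}{t+2}$.*

*Proof.* Let $A$ be the event that the jobs of $J_1$ have total length less than $t$. This total has mean $n_1\mu_1<n_1$, so Markov's inequality gives $\mathbf{Pr}[A]\ge1-n_1/t$. On $A$, every estimate (2) for $J_1$ has $0\le s<t$ and $0\le r<t$, and hence satisfies

$$\frac{t}{t+2}\le\frac{t^2+s}{t^2+t+r}<1.$$

The estimate for $J_2$ equals 1 until a job of $J_2$ is processed. So on $A$, ℓ-SEPT processes all of $J_1$ first, and every mixed pair has $\min\{p_j,p_k\}\ge t/(t+2)$. Outside $A$, this minimum is nonnegative. The first equality in (6) therefore gives

$$\mathbf E[D_{jk}]\ge\frac{t}{t+2}\,\mathbf{Pr}[A]\ge\frac{t-n_1}{t+2},$$

and Lemma 1 completes the proof. ∎

**Lemma 4.** *On $I_t$, $\ \mathbf E[\Pi^*]\le W+n_1+3n_1n_2/t$.*

*Proof.* Consider the policy that starts with one job of $J_2$ and observes its length $Y$. If $Y\le1/t$, it finishes $J_2$ and then processes $J_1$. Otherwise, it processes $J_1$ and then finishes $J_2$.

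The $n_1$ mixed pairs containing the first job each have expected delay $\mu_2=1$. For any other mixed pair, $Y$ determines the order, so (2) gives

$$\mathbf E[D_{jk}\mid Y]=\begin{cases}\dfrac{t^{-2}+Y}{1+t^{-2}}\le\dfrac2t&\text{if }Y\le1/t,\\[2mm] \mu_1<1&\text{if }Y>1/t.\end{cases}$$

By (1), $\mathbf{Pr}[Y>1/t]=(1+t)^{-\alpha_2}\le1/t$. Hence $\mathbf E[D_{jk}]\le3/t$ for these pairs. By Lemma 1, this policy costs at most $W+n_1+3n_1n_2/t$, and an optimal policy costs no more. ∎

**Theorem 3.** *For all class sizes and every $\epsilon>0$, there are gamma priors for which*

$$\frac{\mathbf E[\Pi^s]}{\mathbf E[\Pi^*]}\ge\frac{\mathbf E[\Pi^\ell]}{\mathbf E[\Pi^*]}>\rho(n_1,n_2)-\epsilon.$$

*In particular, neither policy has a performance guarantee below 2 that holds for all class sizes.*

*Proof.* The first inequality is Theorem 1. On $I_t$ we have $W\to N$ as $t\to\infty$, so Lemmas 3 and 4 yield

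$$\liminf_{t\to\infty}\frac{\mathbf E[\Pi^\ell]}{\mathbf E[\Pi^*]}\ge\frac{N+n_1n_2}{N+n_1}=\rho(n_1,n_2).$$

Finally, $\rho(n,n)=(2n+1)/(n+2)$ tends to 2 as $n\to\infty$. ∎

## 5 Concluding Remarks

The argument for Theorem 1 does not depend on the exponential or gamma distributions. Take any joint distribution of nonnegative processing times with finite means, and define the estimates as conditional expectations given the history. Then (3)–(5) still hold, and the computation in (6) bounds the expected delay of every pair under ℓ-SEPT by $\min\{\mathbf E[X_j],\mathbf E[X_k]\}$. So ℓ-SEPT is no worse than any fixed order of the jobs, under arbitrary dependence.

The guarantee of $m$ for $m$ classes, announced in [6], follows as well. Let $W=\sum_i\binom{n_i+1}{2}\mu_i$. By the proof of Lemma 1, every policy costs at least $W$, while under SEPT or ℓ-SEPT the pairs from different classes add at most

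$$\sum_{a<b}n_an_b\min\{\mu_a,\mu_b\}\le\sum_{a<b}\frac{n_a^2\mu_a+n_b^2\mu_b}{2}\le(m-1)W.$$

We do not treat lower bounds for $m>2$, or the conjecture of [6] that the exact guarantee of ℓ-SEPT is $1+\sqrt{m-1}$.
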